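# How Many Tokens Are Enough? Exact Steering Lengths and a Head-Dimension Threshold in Fixed-State Multi-Head Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Zhu showed that steering one token can reproduce the effect of a prompt on one attention head at one query. We ask how many tokens must be steered to reproduce every prompt in a whole layer at $T$ queries. We keep their fixed-state model (one layer, arbitrary real token vectors, no normalization or positional encoding) and give each steered token its own displacement. The layer has $H\ge2$ heads of dimension $D$, width $HD$, and invertible value and output projections. In each head, the first $\min\{T,D\}$ queries are linearly independent.

For almost all key matrices, the answer is exactly $T+1$ when $H\ge3$ and $T\le D/3$, and exactly $T+2$ when $H=2$ and $3\le T\le D/2$, with no limit on prompt length. It is at most $T+2\sqrt T+4$ for $T\le(1-1/H)D$, and it is finite for every $T<D$. This last range cannot be extended. For $T\ge D$ there is a nonempty open set of key matrices on which no number of steered tokens suffices, even for one-token prompts.

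| Queries | Heads | Key matrices | Tokens needed to match every prompt |
|---|---|---|---|
| $T\le D/3$ | $H\ge3$ | almost all | exactly $T+1$ |
| $3\le T\le D/2$ | $H=2$ | almost all | exactly $T+2$ |
| $T\le D/2$ | $H\ge2$ | almost all | $T+1$ or $T+2$ |
| $T\le(1-1/H)D$ | $H\ge2$ | almost all | between $T+1$ and $T+2\sqrt T+4$ |
| $T<D$ | $H\ge2$ | almost all | between $T+1$ and $HT$ |
| $T\ge D$ | $H\ge2$ | a nonempty open set | no finite number |

**Table 1: Steering lengths** in the model of Section 3.

## 1 Introduction

A prompt adds tokens to a model's context, while activation steering edits tokens that are already there. Zhu and Zhu [1] connect the two by holding all other states fixed and comparing attention outputs. They prove that, for one head and one query, a single edited token can stand in for a prompt of any length. This motivates their Prefix Steering method, which edits only a few positions.

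An edited token, however, is read by every head of the layer and by many later queries. The construction in [1] adjusts a token's attention score along a direction that leaves its value unchanged. In a standard multi-head layer, no direction leaves all the values unchanged: together they determine the token, and hence all its scores. Appendix E of [1] rewrites multi-head matching as a nonlinear system and gives a two-dimensional example with no solution. It leaves open whether such failures are exceptional and whether more tokens repair them.

> **Research Questions**
>
> **Q1.** How many steered tokens are needed to reproduce every prompt, in all heads, at $T$ queries?
>
> **Q2.** How large can $T$ be before a bound independent of the prompt ceases to hold for almost all weights?

For the first question, a known rank argument shows that $T$ tokens are necessary [2, 3]. We prove that $T$ tokens are almost never sufficient when $T<D$. In the other direction, with at least three heads and $T\le D/3$, one more token is almost always enough. Our construction gives each query a private token and adds one *anchor* token that all queries read. Large components of these tokens determine where attention goes, and they cancel in every output.

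For the second question, the threshold is exactly the head dimension. Below it, the dual certificate that could obstruct our construction cannot exist for generic weights. At the head dimension, a maximum principle rules out matching on an open set of weights.

Under the assumptions of Section 3, the paper contributes:

- **Constructions** that match every prompt exactly for almost all keys and all $T<D$, using $T+O(\sqrt T)$ tokens when $T\le(1-1/H)D$ (Theorem 1).
- **Lower bounds** beyond the rank bound, which make the constructions optimal in the first two rows of Table 1 (Theorem 2).
- **An open set of counterexamples** for $T\ge D$, on which no number of steered tokens suffices (Theorem 3).

## 2 Related Work

**Prompting and steering.** The closest work is [1], whose model and matching problem we adopt. Its transfer lemmas extend a single-head match to an affine family of queries that depends on the prompt. Here the queries are fixed before the prompt is chosen. Heyman and Vandeputte [4] learn interventions that imitate prompts. Mishra et al. [5] study the converse problem of reaching steered activations with discrete prompts.

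**Capacity of soft prompts.** Wang et al. [2, Theorem 3] show that memorizing $T$ examples can require $T$ prompt tokens. They also show that examples sharing a query may be impossible to memorize, a situation our independence assumption excludes. Petrov et al. [3] observe that a prefix's contribution lies in the span of its values. Meyer et al. [6] bound memorization linearly in prompt length. Hsu and Lai [7] prove universal approximation by prompting one random head, under a rank condition that lets scores and values be prescribed independently. That freedom is absent in our setting. We do use the device of raising scores to suppress the remaining context, which they call logit shifting.

**Surjectivity and compression.** Jiang and Haghtalab [8] study surjectivity of network layers by topological methods. They show that self-attention, as a map between sequences of equal length, fails to be surjective on a positive-measure set of weights. Theorem 3 is related in spirit, but it fixes the queries, allows any number of free tokens, and uses targets produced by prompts. Alcalde et al. [9] pass from hard to soft attention while retaining exact interpolation. They choose the weights, whereas ours are frozen. Work on cache compression [10, 11] edits keys and values directly. A steered token must supply the keys and values of all heads from one vector.

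## 3 Background

**Attention layer.** There are $H\ge2$ heads with $W_Q^{(s)},W_K^{(s)},W_V^{(s)}\in\mathbb R^{D\times d}$, where $d=HD$. Fix representations $h_1,\dots,h_T$, with $T\ge1$, at which outputs are compared. We assume throughout:

- **(A1)** The stacked value projection and the output projection are invertible $d\times d$ matrices.
- **(A2)** For each $s$, the queries $W_Q^{(s)}h_i$ with $i\le\min\{T,D\}$ are linearly independent.

By (A1), matching the layer output is equivalent to matching every head. We can also use the values as coordinates, writing a token as $x=(x^{(1)},\dots,x^{(H)})$ with $x^{(s)}=W_V^{(s)}x$. Norms are Euclidean in these coordinates.

A *reader* is a head–query pair $u=(s,i)$, so there are $n=HT$ readers. Reader $u$ gives token $x$ the score
$$\sigma_u(x)=(W_Q^{(s)}h_i)^\top W_K^{(s)}x/\sqrt D .$$
Let $S=[S_1\ \cdots\ S_H]\in\mathbb R^{n\times d}$ have rows $\sigma_u$, where $S_s\in\mathbb R^{n\times D}$ acts on block $x^{(s)}$.

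**Contexts and outputs.** Query $i$ sees a nonempty finite list $\mathcal C_i$ of unsteered tokens, which may include $h_i$ and earlier generated tokens. These lists form the *context*. For $u=(s,i)$, set
$$Z_u=\sum_{x\in\mathcal C_i}e^{\sigma_u(x)},\qquad \bar c_u=Z_u^{-1}\sum_{x\in\mathcal C_i}e^{\sigma_u(x)}x^{(s)} .$$
If every query also sees the tokens $X=(x_1,\dots,x_k)$, reader $u$ outputs
$$o_u(X)=\frac{Z_u\bar c_u+\sum_j e^{\sigma_u(x_j)}x_j^{(s)}}{Z_u+\sum_j e^{\sigma_u(x_j)}} .$$
Write $o(X)=(o_u(X))_u$. A *target* is any family $Y=(y_u)_u$ of vectors in $\mathbb R^D$. A context is *centered* if every $\bar c_u=0$. One example is the *zero context*, in which each $\mathcal C_i$ consists of one zero vector.

**Steering length.** Let $g=(g_1,\dots,g_k)$ be the tokens selected for steering. A prompt $p=(p_1,\dots,p_m)$ of arbitrary vectors produces $o(g,p)$. Displacements $r=(r_1,\dots,r_k)$ produce $o(g+r)$.

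The *steering length* $L(T)$ is the least $k\ge1$ such that, for every context, every $g$, and every finite prompt $p$, some $r$ satisfies
$$o(g+r)=o(g,p).$$
If there is no such $k$, then $L(T)=\infty$. The theorems of [1] use one displacement at all positions. Our lower bounds therefore apply to that scheme, while our upper bounds use the freedom to vary $r_j$.

Call the layer *$k$-universal* if, for every context, every target equals $o(X)$ for some list of $k$ tokens.

**Lemma 1 (Prompts and targets).** *Suppose the layer is $k_0$-universal. Then it is $k$-universal for every $k\ge k_0$. For every context and every $g$, each target equals $o(g,p)$ for some prompt of length $k_0$. Consequently, $L(T)$ is the least $k$ for which the layer is $k$-universal.*

The proof is in Appendix A.1.

**Generic keys.** A statement holds for *generic keys* if, with all other weights and the $h_i$ fixed, it holds outside the zero set of a nonzero polynomial in the key matrices. It then holds almost surely under any distribution of keys with a density. For $T\le D$, (A2) makes the linear map from key matrices to $S$ surjective, so it suffices to consider generic $S$.

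## 4 Matching Prompts Below the Head Dimension

### 4.1 Constructions

**Theorem 1 (Upper bounds).** *Assume (A1), (A2) and $T<D$. For generic keys, the layer is $k$-universal, and hence $L(T)\le k$, in each of the following cases:*

- **(a)** *$k=T+1$, if $H\ge3$ and $T\le D/3$;*
- **(b)** *$k=T+2$, if $T\le D/2$;*
- **(c)** *some $k\le T+\min\{4D/(D-T),\ D-T+1\}\le T+2\sqrt T+4$, if $T\le(1-1/H)D$;*
- **(d)** *$k=HT$, with no further restriction.*

*For a fixed layer, context and $g$, the displacements can be bounded in terms of $\max_j\|p_j\|$, independently of the prompt length.*

The proof is in Appendix A.2. In part (a), the large components of the tokens form a pyramid over a polygon. The private tokens are the base vertices and the anchor is the apex. Query $i$ attends to the edge joining vertex $i$ to the apex. Each head averages the two endpoints in a proportion that cancels their large components in its own value block.

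The pyramid is three-dimensional for every $T$. Positioning it therefore takes only three linear conditions per reader, and $3HT\le HD$ is the hypothesis of part (a). More anchors extend the range.

### 4.2 Lower Bounds

**Theorem 2 (Lower bounds).** *Assume (A1), (A2) and $T<D$. The following hold for generic keys.*

- **(a)** *$L(T)\ge T+1$. More precisely, for every centered context and every $g$ of length $T$, there are a prompt $p$ and a constant $c>0$ such that*
$$\|o(g+r)-o(g,p)\|\ge\frac{c}{1+\|g+r\|}\qquad\text{for all }r .$$
- **(b)** *If $HT\le D$, then for every context and every $g$ of length $T$,*
$$\sup_p\,\inf_r\,\|o(g+r)-o(g,p)\|=\infty .$$
- **(c)** *If $H=2$ and $3\le T\le D/2$, then $L(T)\ge T+2$.*

The proof is in Appendix A.3. By Theorem 1, any context can be made centered by appending tokens. Part (a) thus includes contexts that contain the query tokens themselves.

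**Corollary 1 (Exact steering lengths).** *Under (A1) and (A2), for generic keys,*
$$L(T)=\begin{cases}T+1,& H\ge3,\ \ T\le D/3,\\ T+2,& H=2,\ \ 3\le T\le D/2 .\end{cases}$$

**Why is the extra token needed?** It compensates for the lack of spare width. Suppose instead that $d\ge H(D+T)$, that $T\le D$, and that the stacked value projection has full row rank. For generic keys, a token's values and scores can then be prescribed independently. We can make query $i$ attend almost entirely to token $i$ and solve an invertible linear system for the values. So $T$ tokens match all head outputs, extending the mechanism of [1]. Theorem 2 shows that this count fails at the standard width.

> **Takeaway.** For generic keys, at least three heads, and $T\le D/3$, matching every prompt costs exactly one token per query and one more.

## 5 A Barrier at the Head Dimension

**Can the range $T<D$ be extended by steering more tokens?** A parameter count suggests that it can, since $k$ tokens provide $kd$ parameters for $Td$ equations. The next theorem shows otherwise. For $t>0$, let $\Lambda(t)$ be the positive solution of $\Lambda e^{1+\Lambda}=t$. This function is strictly increasing.

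**Theorem 3 (No finite steering length).** *Assume (A1), (A2) and $T\ge D$. There is a nonempty open set of key matrices on which $L(T)=\infty$. For each layer in this set there is $\rho>0$ such that the following hold for every $k\ge1$.*

- **(a)** *For every $m\ge1$, there are $k$ tokens $g$ and an $m$-token prompt $p$ such that, in the zero context,*
$$\inf_r\|o(g+r)-o(g,p)\|\ge\rho\,\bigl(\Lambda(k+m)-\Lambda(k)\bigr)>0 .$$
- **(b)** *For every context, every $g$ of length $k$, and all sufficiently large $m$, some $m$-token prompt with token norms $O(\log m)$ satisfies*
$$\inf_r\|o(g+r)-o(g,p)\|\ge\tfrac{\rho}{3}\log m .$$

*The set can be chosen so that every head satisfies the hypothesis of Theorems 1 and 2 of [1] at each of the first $D$ queries, which are the only queries used.*

The proof is in Appendix A.4. In these layers, each value coordinate increases with one reader's score and decreases with the other scores. Consider the reader that puts the most unnormalized weight on the steered tokens. Its cross terms have a nonnegative average, so its output coordinate has a lower bound that depends on $k$. In the zero context, a single additional token can push every reader below its bound.

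> **Takeaway.** Under (A1) and (A2), the steering length is finite for almost all keys if and only if $T<D$.

## 6 Conclusion

We determined how far the matching theorem of [1] extends to a full layer in the same fixed-state model. For $H=32$ and $D=128$, the generic steering length is exactly $T+1$ through $T=42$, at most $T+2$ through $T=64$, and finite through $T=127$. At $T=128$ it is infinite on an open set.

For $T<D$, the exact value outside Corollary 1 remains open in general. We prove that the extra token is needed for approximation with unbounded displacements only when $HT\le D$. Theorem 3 does not assert that trained layers lie in its open set. The results do not cover normalization, rotary encodings or grouped-query attention, and they make no claim about behavior during free generation.

## Appendix A: Proofs

We use two classical results.

- **Brouwer's theorem.** A continuous map from a closed Euclidean ball to itself has a fixed point.
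- **Gordan's alternative.** Given finitely many linear functionals on a finite-dimensional real space, either some vector makes them all positive, or a nontrivial nonnegative combination of them is zero.

Unless stated otherwise, $s$ and $i$ denote the head and query of reader $u$.

### A.1 Proof of Lemma 1

Any fixed tokens can be absorbed into every list $\mathcal C_i$. Absorbing $k-k_0$ arbitrary tokens proves the first claim, and absorbing $g$ proves the second. By the second claim, matching every prompt with $k$ steered tokens is the same as reaching every target with $k$ tokens. ∎

### A.2 Proof of Theorem 1

The first lemma converts approximate control into exact control.

**Lemma 2 (Exactness).** *Fix a context. Suppose continuous maps $X_R$ from targets to $k$-token lists satisfy $o(X_R(Y))\to Y$ as $R\to\infty$, uniformly on bounded sets. Then every target is attained. Targets in a bounded set are attained by lists in a bounded set.*

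*Proof.* Given $Y^*$, choose $R$ so that $\|o(X_R(Y))-Y\|\le1$ on the closed unit ball about $Y^*$. The map $Y\mapsto Y^*+Y-o(X_R(Y))$ sends this ball to itself. At a fixed point, $o(X_R(Y))=Y^*$. One $R$ works for all $Y^*$ in a bounded set. ∎

All our constructions use Lemma 2. Since prompted outputs are convex combinations of values, it also gives the last assertion of Theorem 1.

**Lemma 3 (Routing).** *For each reader $u$, let $\pi_u$ be a probability vector on $\{1,\dots,k\}$ with support $J_u$, and fix $j_u\in J_u$. The layer is $k$-universal if some tokens $\xi_1,\dots,\xi_k$ satisfy (i) and (ii) for every $u$, and (iii) holds.*

- **(i)** *$\sum_j\pi_{uj}\xi_j^{(s)}=0$.*
- **(ii)** *The scores $\sigma_u(\xi_j)$ have a common positive value on $J_u$ and are strictly smaller outside $J_u$.*
- **(iii)** *By choosing $X$, one can simultaneously prescribe all averages $\sum_j\pi_{uj}x_j^{(s)}$ and all differences $\sigma_u(x_j)-\sigma_u(x_{j_u})$ for $j\in J_u\setminus\{j_u\}$.*

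*Proof.* The quantities in (iii) are linear in $X$. Hence there is an affine map $Y\mapsto X(Y)$ whose averages are $y_u$ and whose differences are $\log(\pi_{uj}/\pi_{uj_u})$. Put $X_R(Y)=X(Y)+R\xi$.

By (ii), the attention of reader $u$, conditioned on $J_u$, is exactly $\pi_u$. By (i), the corresponding average value is exactly $y_u$.

Let $Y$ range over a bounded set. By (ii), the total attention outside $J_u$, including the context, is $O(e^{-\gamma R})$ for some $\gamma>0$. All values are $O(R)$. Thus $o(X_R(Y))=Y+O(Re^{-\gamma R})$, and Lemma 2 applies. ∎

**Lemma 4 (Anchors).** *Let $N\ge1$. Suppose that for some $S$ and some matrices $M_s\in\mathbb R^{N\times(N+2)}$, the map*
$$\Phi(U_1,\dots,U_H)=\sum_sS_sU_sM_s,\qquad U_s\in\mathbb R^{D\times N},$$
*is onto $\mathbb R^{n\times(N+2)}$. Then the layer is $(T+N)$-universal for generic $S$.*

*Proof.* **Step 1: normalize the matrices.** Surjectivity survives small perturbations and multiplication of each $M_s$ on the left by an invertible matrix. We may therefore assume $M_s=[I_N\mid A_s]$ with $A_s\in\mathbb R^{N\times2}$.

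Some maximal minor of $\Phi$ is then a nonzero polynomial in $(S,A_1,\dots,A_H)$. A nonzero polynomial cannot vanish on an open set. So we can fix the $A_s$ with all rows of norm less than $1$ while keeping this minor a nonzero polynomial in $S$. With this choice, $\Phi$ is onto for generic $S$. Fix such an $S$.

**Step 2: cancel the values.** Choose distinct unit vectors $\omega_1,\dots,\omega_T\in\mathbb R^2$. We use $T$ private tokens and $N$ anchors. For $u=(s,i)$, let $J_u$ consist of private token $i$, which is $j_u$, and all anchors. Take $\pi_u$ proportional to $1$ on private token $i$ and to
$$w_{ua}=1+(A_s\omega_i)_a>0$$
on anchor $a$.

Given $U=(U_s)_s$, let $z_a\in\mathbb R^d$ have as its $s$-th block the $a$-th column of $U_s$. Let $b_1,b_2\in\mathbb R^d$ have as their $s$-th blocks the two columns of $U_sA_s$. Then
$$\Phi(U)=[\,Sz_1\ \cdots\ Sz_N\ \ Sb_1\ \ Sb_2\,],$$
so all scores of these $N+2$ vectors can be prescribed freely.

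Let $\xi(U)$ be the list with anchors $z_a$ and private tokens
$$\xi_i=-\sum_az_a-\omega_{i1}b_1-\omega_{i2}b_2 .$$
We have $\xi_i^{(s)}=-\sum_aw_{ua}z_a^{(s)}$, so condition (i) of Lemma 3 holds for every $U$.

**Step 3: route the queries.** Choose $U$ so that, for every $u=(s,i)$ and every $a$,
$$\sigma_u(z_a)=1,\qquad\bigl(\sigma_u(b_1),\sigma_u(b_2)\bigr)=-(N+1)\,\omega_i .$$
Then $\sigma_u(\xi_l)=-N+(N+1)\langle\omega_l,\omega_i\rangle$. This equals $1$ for $l=i$ and is smaller otherwise, which gives (ii).

**Step 4: prescribe averages and differences.** Start with zero anchors and private tokens $x_i^{(s)}=y_u/\pi_{uj_u}$. This list has the required averages. Adding any $\xi(U')$ preserves them, by Step 2.

Choose $U'$ with $Sb_1=Sb_2=0$ and $\sigma_u(z_a)=\alpha_{ua}$. For reader $u$, the score of anchor $a$ minus that of private token $i$ changes by $\alpha_{ua}+\sum_{a'}\alpha_{ua'}$. Since $I_N+\mathbf 1\mathbf 1^\top$ is invertible, these changes are arbitrary. This gives (iii). ∎

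**Proof of part (a).** Take $N=1$ and $M_s=(1,s,s^2)$. Choose $S_s$ with column space spanned by the coordinate vectors of the readers in heads $s,s+1,s+2$, taken modulo $H$. This is possible because $3T\le D$.

Each coordinate vector lies in the column space of $S_s$ for three distinct $s$. The corresponding rows $M_s$ span $\mathbb R^3$, by the Vandermonde determinant. So the image of $\Phi$ contains every matrix supported on a single row. Hence $\Phi$ is onto, and Lemma 4 applies. ∎

**Proof of part (b).** Take $N=2$ and $M_s=[I_2\mid sI_2]$. Repeat the preceding argument with heads $s,s+1$, using $2T\le D$. The rows of any two distinct $M_s$ span $\mathbb R^4$. ∎

**Proof of part (c).** We give one construction for each term of the minimum.

**Step 1: use more anchors.** Let $q=\lfloor H(D-T)/D\rfloor$. Then $1\le q\le H-1$ and $(H-q)D\ge n$. Partition the heads into $G=\lceil H/q\rceil\ge2$ groups of size at most $q$.

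Set $N=2G-2$, and split $\mathbb R^{N+2}$ into $G$ coordinate planes, one for each group. Let the rows of $M_s$ span all planes except that of the group containing $s$. Choose $S$ so that the columns of any $H-q$ blocks span $\mathbb R^n$.

Each plane lies in the row space of at least $H-q$ of the $M_s$. The image of $\Phi$ therefore contains all matrices whose rows lie in that plane, so $\Phi$ is onto. Lemma 4 applies. Since $\lfloor t\rfloor\ge t/2$ for $t\ge1$,
$$N<2H/q\le4D/(D-T).$$

**Step 2: use $D+1$ tokens.** Because $(H-1)D\ge n$, a generic $S$ has rank $n$ even after any one block is deleted. Hence each block projection maps $\ker S$ onto $\mathbb R^D$.

Choose $\nu_1,\dots,\nu_D\in\ker S$ whose $s$-th blocks form a basis of $\mathbb R^D$ for every $s$. This is possible because each of the $H$ determinants is a nonzero polynomial on $(\ker S)^D$. Put $\nu_0=-\sum_{j\ge1}\nu_j$.

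Given $Y$, set $\tau_0=0$ and define $\tau_1,\dots,\tau_D\in\mathbb R^n$ by
$$\sum_{j=1}^D\tau_{ju}\,\nu_j^{(s)}=(Z_u+D+1)\,y_u-Z_u\bar c_u .$$
For $j=0,\dots,D$, take $x_j=R\nu_j+R^{-1}S^+\tau_j$, where $S^+$ is a right inverse of $S$. Then $\sigma_u(x_j)=\tau_{ju}/R$.

The denominator of $o_u$ is $Z_u+D+1+O(1/R)$. Since $\sum_j\nu_j=0$, its numerator is
$$Z_u\bar c_u+\sum_j\tau_{ju}\nu_j^{(s)}+O(1/R).$$
Both estimates are uniform for bounded $Y$. Lemma 2 shows that the layer is $(D+1)$-universal.

**Step 3: combine the bounds.** If $D-T\le2\sqrt T$, then $D-T+1\le2\sqrt T+1$. Otherwise $4D/(D-T)=4+4T/(D-T)<4+2\sqrt T$. ∎

**Proof of part (d).** Use one token for each reader, with $J_u=\{u\}$. Condition (iii) of Lemma 3 is immediate. It remains to find tokens $\xi_u$ such that
$$\xi_u^{(s)}=0,\qquad\sigma_u(\xi_u)>0,\qquad\sigma_u(\xi_u-\xi_v)>0\quad(v\ne u).$$
Take $S$ with all square minors nonzero, and suppose no such tokens exist.

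**Step 1: obtain a dual certificate.** Gordan's alternative gives numbers $\mu_{u0},\mu_{uv}\ge0$, not all zero, such that
$$\sum_u\mu_{u0}\,\sigma_u(\xi_u)+\sum_{u\ne v}\mu_{uv}\,\sigma_u(\xi_u-\xi_v)=0$$
whenever all $\xi_u^{(s)}=0$. Put $\mu_{uu}=0$ and $\bar\mu_u=\mu_{u0}+\sum_v\mu_{uv}$. The functional applied to $\xi_v$ in this identity is
$$f_v=\bar\mu_v\sigma_v-\sum_u\mu_{uv}\sigma_u .$$
Therefore, if $v$ belongs to head $s$, then $f_v$ lies in the space $E_s$ of functionals that depend only on block $s$.

Call a nonempty set $I\subseteq\{v:\bar\mu_v>0\}$ *closed* if $v\in I$ and $\mu_{uv}>0$ imply $u\in I$. The whole set $\{v:\bar\mu_v>0\}$ is closed. Fix a minimal closed set $I$, and let $F_I=\operatorname{span}\{\sigma_u:u\in I\}$. For $v\in I$ we have $f_v\in F_I$. Also $f_v\ne0$, because the $\sigma_u$ are independent.

**Step 2: bound its rank from below.** Suppose $\sum_{v\in I}\alpha_vf_v=0$ with $\alpha\ne0$, and extend $\alpha$ by zero outside $I$. Independence of the $\sigma_u$ gives
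$$\bar\mu_u\alpha_u=\sum_v\mu_{uv}\alpha_v\qquad(u\in I).$$
Let $J\subseteq I$ be the set where $|\alpha_u|$ is largest. Since $\sum_v\mu_{uv}\le\bar\mu_u$, the equation shows that $u\in J$ and $\mu_{uv}>0$ imply $v\in J$. Thus $I\setminus J$ is either closed or empty, and minimality forces $J=I$.

So no nonzero linear relation among the $f_v$, $v\in I$, has a zero coefficient. The space of relations therefore has dimension at most one, and
$$\dim\operatorname{span}\{f_v:v\in I\}\ge\max\{1,\ |I|-1\}.$$

**Step 3: bound its rank from above.** The rows of $S$ indexed by $I$, with block $s$ deleted, have rank $\min\{|I|,(H-1)D\}$. Hence
$$\dim(F_I\cap E_s)=\max\{0,\ |I|-(H-1)D\}.$$
Each $f_v$ with $v\in I$ lies in one of these $H$ intersections. By Step 2, their common dimension is positive, and
$$|I|-1\le H\bigl(|I|-(H-1)D\bigr).$$
This rearranges to $(H-1)(HD-|I|)\le1$. But $|I|\le HT\le HD-H$, so the left side is at least $(H-1)H\ge2$, a contradiction. ∎

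### A.3 Proof of Theorem 2

Let
$$P_{uj}=\frac{e^{\sigma_u(x_j)}}{Z_u+\sum_le^{\sigma_u(x_l)}}$$
be the attention that reader $u$ gives token $j$. For head $s$, collect these weights in $P_s\in\mathbb R^{T\times k}$, the values in $X_s\in\mathbb R^{k\times D}$, and the outputs in $O_s\in\mathbb R^{T\times D}$. Arrange a target into matrices $Y_s$ in the same way. In a centered context, $O_s=P_sX_s$.

**Lemma 5 (Mean score).** *Let $\Gamma=\log(k+1)+2\max_u|\log Z_u|$. For any $k$ tokens and any reader $u$,*
$$\sum_jP_{uj}\,\sigma_u(x_j)\ge\max\{0,\sigma_u(x_1),\dots,\sigma_u(x_k)\}-\Gamma .$$

*Proof.* Treat the context as one more item, with score $\log Z_u$. The softmax mean of $k+1$ scores equals their log-sum-exp minus the entropy of the softmax. It is therefore at least the largest score minus $\log(k+1)$. Dropping the context term from the mean costs at most $|\log Z_u|$. Replacing $\log Z_u$ by $0$ in the maximum costs at most the same amount. ∎

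Let $\mathcal B$ be the set of $n\times n$ matrices with negative off-diagonal entries and positive row sums. It is open and contains $(n+1)I-\mathbf 1\mathbf 1^\top$. Its members are strictly diagonally dominant M-matrices, and hence invertible.

**Lemma 6 (Maximum principle).** *Let $B\in\mathcal B$ have row sums $\rho_u$. For any $k$ tokens there is a reader $u$ such that*
$$\sum_jP_{uj}\,(BSx_j)_u\ge-\rho_u\,\Lambda(k/Z_u).$$

*Proof.* Write $\kappa_j=Sx_j$. Choose $u$ to maximize $\sum_je^{\kappa_{ju}}$, and call the maximum $M$. We have
$$(B\kappa_j)_u=\rho_u\kappa_{ju}+\sum_{v\ne u}|B_{uv}|\,(\kappa_{ju}-\kappa_{jv}).$$
The inequality $e^a(a-b)\ge e^a-e^b$ gives
$$\sum_je^{\kappa_{ju}}(\kappa_{ju}-\kappa_{jv})\ge M-\sum_je^{\kappa_{jv}}\ge0 .$$
Convexity of $t\log t$ gives $\sum_je^{\kappa_{ju}}\kappa_{ju}\ge-M\log(k/M)$. The sum in the lemma is therefore at least
$$-\rho_u\,\frac{M\log(k/M)}{Z_u+M}.$$
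Let $\Lambda=\Lambda(k/Z_u)$. The function $M\mapsto M\log(k/M)-\Lambda M$ has maximum $ke^{-1-\Lambda}=Z_u\Lambda$. Thus $M\log(k/M)\le\Lambda\,(Z_u+M)$, as required. ∎

By Theorem 1(d) and Lemma 1, every target is produced by a prompt, and $L(T)$ is the least $k$ for which the layer is $k$-universal. It thus suffices to construct hard targets.

**Proof of part (a).** Take $k=T$, a centered context, and $u=(1,1)$. Write $\sigma_u(x)=\sum_s\langle a_s,x^{(s)}\rangle$. Generically $a_1\ne0$.

**Step 1: choose the target.** Choose $Y_1$ so that $\langle a_1,y_u\rangle=-\Gamma-1$. For $s\ge2$, choose $Y_s$ of rank $T$ with $Y_sa_s=0$. This is possible because $T\le D-1$.

**Step 2: control the other heads.** Let $\varepsilon=\|o(X)-Y\|$. Below, $C$ denotes constants independent of $X$. There is $\varepsilon_0>0$ such that, whenever $\varepsilon\le\varepsilon_0$ and $s\ge2$, the matrix $O_s$ has rank $T$ and a right inverse $O_s^+$ of norm at most $C$.

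Since $P_sX_s=O_s$, the square matrix $P_s$ is then invertible, with $P_s^{-1}=X_sO_s^+$. Consequently,
$$X_sa_s=P_s^{-1}(O_s-Y_s)a_s,\qquad\|X_sa_s\|\le C\varepsilon\|X\| .$$

**Step 3: compare with the mean score.** For $\varepsilon\le\varepsilon_0$, Lemma 5 gives
$$-\Gamma\le\sum_jP_{uj}\sigma_u(x_j)=\langle a_1,o_u\rangle+\sum_{s\ge2}\sum_jP_{uj}(X_sa_s)_j\le-\Gamma-1+C\varepsilon(1+\|X\|).$$
In all cases, therefore, $\varepsilon\ge\min\{\varepsilon_0,1/C\}/(1+\|X\|)$. ∎

**Proof of part (b).** Since $n\le D$, each $S_s$ generically has rank $n$.

**Step 1: choose an open family of targets.** For a target $Y$, let $F(Y)$ be the $n\times n$ matrix whose column $(s,l)$ is $S_s\,y_{(s,l)}$. The map $F$ is onto. So there are $Y^0$ and $\delta>0$ such that, on the ball $\|Y-Y^0\|\le\delta$, the matrix $B(Y)=-F(Y)^{-1}$ exists, lies in $\mathcal B$, and has bounded row sums.

**Step 2: solve for the tokens.** Suppose $T$ tokens satisfy $\|o(X)-\lambda Y^0\|\le\delta\lambda/2$. Define $Y$ by $\lambda Y_s=P_sX_s$. The context's contribution to $o(X)$ has norm at most $\|(\bar c_u)_u\|$. Hence $\|Y-Y^0\|\le\delta$ once $\lambda$ is large.

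Invertibility of $F(Y)$ forces every $Y_s$ to have rank $T$, so every $P_s$ is invertible. Define $\theta_j\in\mathbb R^n$ by $\theta_{j,(s,l)}=(P_s^{-1})_{jl}$. From $X_s=\lambda P_s^{-1}Y_s$ we obtain $Sx_j=\lambda F(Y)\theta_j$.

**Step 3: apply the maximum principle.** For every $u=(s,i)$,
$$\sum_jP_{uj}\,\bigl(B(Y)Sx_j\bigr)_u=-\lambda\,(P_sP_s^{-1})_{ii}=-\lambda .$$
For large $\lambda$ this contradicts Lemma 6. Thus $\lambda Y^0$ has distance at least $\delta\lambda/2$ from every output of $T$ tokens. ∎

**Proof of part (c).** Take $k=T+1$ and the zero context. Write
$$\sigma_{(1,i)}(x)=\langle a_i,x^{(1)}\rangle+\langle b_i,x^{(2)}\rangle .$$
Generically the $a_i$ are independent. Fix $\lambda>\Gamma$ and choose $Y_1$ with $\langle a_i,y_{(1,l)}\rangle=-\lambda\delta_{li}$. Choose $Y_2$ of rank $T$ with $Y_2b_i=0$ for all $i$, which is possible because $2T\le D$.

Suppose $o(X)=Y$. Then $P_2$ has rank $T$, so its kernel is spanned by one vector $\nu$. Since $P_2X_2b_i=0$, we have $X_2b_i=\beta_i\nu$ for some scalars $\beta_i$. Setting $\alpha=P_1\nu$ gives
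$$G_{li}:=\sum_jP_{(1,l)j}\,\sigma_{(1,i)}(x_j)=-\lambda\delta_{li}+\alpha_l\beta_i .$$
The rows of $P_1$ are nonnegative and sum to at most $1$. Together with Lemma 5, this yields
$$G_{li}\le\max\{0,\ \max_j\sigma_{(1,i)}(x_j)\}\le G_{ii}+\Gamma .$$
Hence $\alpha_l\beta_i<\alpha_i\beta_i$ whenever $l\ne i$.

We finish with the familiar fact that scalar scores have at most two outright winners (see, for example, [12]). Each $\alpha_i$ must be the unique largest or the unique smallest entry of $\alpha$. This is impossible for $T\ge3$. ∎

### A.4 Proof of Theorem 3

**Step 1: define the open set.** Keep only the first $D$ queries, since discarding outputs cannot increase the error. Now $n=d$ and $S$ is square. Identify reader $(s,i)$ with coordinate $i$ of value block $s$.

Consider the key matrices for which $S$ is invertible and $B=S^{-1}$ lies in $\mathcal B$. By (A2), they form a nonempty open set. The hypothesis of [1] asks that $\sigma_u$ not vanish on $\ker W_V^{(s)}$. Since $H\ge2$, this fails only on a proper algebraic subset, which we remove. Let $\rho_u$ be the row sums of $B$, and put $\rho=\min_u\rho_u$.

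**Step 2: bound every steered output.** Let $\varphi_u(X)$ be coordinate $i$ of $o_u(X)$. Since $BSx=x$, Lemma 6 shows that every list of $k$ tokens has a reader $u$ with
$$\varphi_u(X)\ge-\rho_u\,\Lambda(k/Z_u)-\|\bar c_u\| .\tag{1}$$

**Step 3: prove part (a).** For $t>0$, define the token $x(t)=-tB\mathbf 1$. Every reader gives it score $-t$, and its coordinate $u$ is $-t\rho_u$.

In the zero context, $Z_u=1$ and $\bar c_u=0$. Put $\Lambda=\Lambda(k+m)$, and let all tokens of $g$ and $p$ equal $x(1+\Lambda)$. Their total unnormalized weight is $(k+m)e^{-1-\Lambda}=\Lambda$. Thus, for every $u$,
$$\varphi_u(g,p)=-\frac{\Lambda\,(1+\Lambda)\,\rho_u}{1+\Lambda}=-\rho_u\,\Lambda(k+m).$$
Comparing with (1) at $X=g+r$ proves part (a). Since $k$ is arbitrary, $L(T)=\infty$.

**Step 4: prove part (b).** Fix any context and any $g$. Let $p$ consist of $m$ copies of $x(\tfrac12\log m)$. Their total unnormalized weight is $\sqrt m$, so for every $u$,
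$$\varphi_u(g,p)=\frac{O(1)-\tfrac12\rho_u\sqrt m\,\log m}{O(1)+\sqrt m}=-\bigl(\tfrac12\rho_u+o(1)\bigr)\log m .$$
The right side of (1) does not depend on $m$. For all sufficiently large $m$, the error is therefore at least $\tfrac{\rho}{3}\log m$ for every $r$. ∎
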